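# Counting the actuators needed to stabilize a modally damped structure in the presence of a time-varying state-delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flexible structures subject to a force $\gamma y(t-h(t))$ proportional to their delayed displacement. The stiffness eigenvalues $k_n$ are assumed simple, and the modal damping coefficients $g_n$ are bounded away from zero and at most proportional to $k_n$. Let $D$ be the least degree of a plane algebraic curve through all but finitely many of the points $(g_n,k_n)$. First, we show that $D$ explicit actuators, plus one for each point off the curve, suffice for every $\gamma$. A single finite-dimensional controller then gives exponential input-to-state stability for all bounded continuous delays. Second, we show that fewer than $D$ actuators fail once $|\gamma|$ exceeds a threshold that does not depend on how they are chosen. There is then a smooth periodic delay for which no control keeps a generic trajectory bounded, even if the delay is known in advance. Thus, when all the points lie on the curve and $|\gamma|$ is large, the minimal number of actuators is exactly $D$. Finally, for the hinged Euler-Bernoulli beam with structural damping, the two boundary torques fail for large $|\gamma|$, while torque and displacement at one end succeed for every $\gamma$.

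## I. Introduction

The boundary stabilization of reaction-diffusion equations with a state-delay has been achieved by backstepping [7], [10] and by spectral reduction [15]. In particular, it is shown in [15] that one boundary input copes with a delayed term of any strength and with unknown time-varying delays of any length. In the same direction, a constant delay acting on the whole state through a scalar coefficient does not affect rapid stabilizability when the semigroup is immediately compact [18].

Less is known for equations of second order in time. Waves and beams with a delayed velocity term have been stabilized for constant delays under restrictions on its coefficient [1], [22]. The work closest to ours is that of Lhachemi and Shorten [14], on a damped Euler-Bernoulli beam with a delayed displacement term and one or two boundary torques. They obtain an estimate of input-to-state stability (ISS) type when the delay is short enough for a linear matrix inequality to hold. Their example shows a much larger admissible delay with two torques than with one. This raises two questions. Is the restriction on the delay due to the method or to the actuators? In the latter case, how many actuators remove it?

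In finite dimension, triangular and related patterns of the system matrices are known to allow stabilization against uncertainties or delays of any size [8], [9], [23], and sufficient conditions have been used to select small input sets [16]. We are not aware of a lower bound in this literature that covers arbitrary actuators and arbitrary controls for the present problem.

We answer both questions for modally damped structures with simple stiffness eigenvalues, with damping ranging from viscous to Kelvin-Voigt strength (Assumption 2.1). Suppose that the pairs (damping, stiffness) of all the modes lie on an algebraic curve of degree $D$, and that no curve of lower degree contains all but finitely many of them. Then $D$ actuators suffice for every delayed coefficient $\gamma$, and $D$ are necessary for large $|\gamma|$. Sufficiency is obtained with a linear time-invariant controller that measures finitely many modal displacements and knows neither the delay nor its bound. Necessity holds for arbitrary controls with full knowledge of the delay. For large $|\gamma|$, the count is as follows.

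| Damping law | Minimal number of actuators |
|---|---|
| Rayleigh, $g_n=c_0+c_1k_n$ | $1$ |
| Structural, $g_n=2\alpha k_n^{1/2}$, as in [14] | $2$ |
| $g_n=2\alpha k_n^{p/q}$, with $p/q\in[0,1]$ in lowest terms | $q$ |
| $g_n=2\alpha k_n^{\theta}$, with $\theta\in(0,1)$ irrational | tends to infinity with $\lvert\gamma\rvert$ |

Several tools come from elsewhere. The splitting into a truncated model and a residual part follows [14], [15]. The design enlarges the input space one direction at a time, in the spirit of almost invariant subspaces [24] and zero forcing [20]. Kernels on an algebraic curve attached to two commuting operators are familiar from [17]. The lower bound uses a separation argument like those that prove the necessity of scaled small-gain conditions [19], and a diagonal normalization in the manner of [5], [12].

Section II introduces the model, and Section III states the main results. The controller is designed in Section IV and analyzed in Section V. Section VI proves the lower bound. Section VII treats examples, and Section VIII concludes.

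## II. Problem setting and abstract form

### A. Notations

Vectors in $\mathbb R^N$ and sequences in $\ell^2$ carry their usual norms, and matrices carry the induced norm. For $\kappa>0$ we use the fading memory notation (see [11])
$$[w]_{\kappa,t}=\sup_{0\le\tau\le t}e^{-\kappa(t-\tau)}\|w(\tau)\|.$$
The letter $C$ denotes a constant that may change from line to line. Polynomials and rational functions have real coefficients. A rational matrix is *stable* if its poles have negative real parts.

We use Bézout's theorem in the following form. If $F_1,F_2\in\mathbb R[g,k]$ are nonzero, $F_1$ is irreducible, and they have more than $\deg F_1\deg F_2$ common zeros, then $F_1$ divides $F_2$.

### B. Problem setting and control objective

In modal coordinates $y=(y_n)_{n\ge1}$, the structure is described by
$$\ddot y_n+g_n\dot y_n+k_ny_n=\beta_0y_n+\gamma y_n(t-h(t))+B_n(u+d_b)+d_{d,n}.\tag{1}$$
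Here $\beta_0,\gamma\in\mathbb R$, and the delay $h:\mathbb R_+\to[0,h_M]$ is continuous. The control is $u(t)\in\mathbb R^m$, and $m$ is the *number of actuators*. The rows $B_n\in\mathbb R^{1\times m}$ form the *input operator*. The disturbances are $d_b(t)\in\mathbb R^m$ and $d_d(t)\in\ell^2$. The following is assumed throughout.

**Assumption 2.1.** We have $0<k_1<k_2<\cdots$ and $k_n\to\infty$. There are $g_-,g_+>0$ such that $g_-\le g_n\le g_+k_n$ for all $n$.

The objective is to find the least $m$ for which (1) can be stabilized for all delays in a given range. The motivating example is the beam
$$\begin{aligned}
&y_{tt}+y_{xxxx}-2\alpha y_{txx}=\beta_0y+\gamma y(t-h(t),x)+d_d,\qquad 0<x<1,\\
&y(t,0)=v(t),\qquad y(t,1)=0,\\
&y_{xx}(t,0)=u_1(t)+d_{b,1}(t),\qquad y_{xx}(t,1)=u_2(t)+d_{b,2}(t),
\end{aligned}\tag{2}$$
with $\alpha>0$. The model of [14] has $v=0$ and $\alpha>1$. Set $\mu_n=n^2\pi^2$ and $a_n=\sqrt2\,n\pi$. Testing (2) against $\sqrt2\sin(n\pi x)$ gives (1) with $g_n=2\alpha\mu_n$, $k_n=\mu_n^2$, and the input term
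$$a_n(2\alpha\dot v-u_1-d_{b,1})+a_n\mu_nv+(-1)^na_n(u_2+d_{b,2}).\tag{3}$$
Solutions of (2) are understood through these modal equations.

### C. Abstract form

The state $X=(y,\dot y)$ belongs to the energy space $\mathcal H$, with $\|X\|^2=\sum_n(k_ny_n^2+\dot y_n^2)$. The initial condition is $\Phi\in\mathcal C^0([-h_M,0];\mathcal H)$, with supremum norm $\|\Phi\|_\infty$.

Let $\epsilon=\min(g_-,\sqrt{k_1})/2$. The quantity $k_ny_n^2+\dot y_n^2+\epsilon(2y_n\dot y_n+g_ny_n^2)$ is equivalent to $k_ny_n^2+\dot y_n^2$, uniformly in $n$. When the right side of (1) is zero, its derivative is $-2(g_n-\epsilon)\dot y_n^2-2\epsilon k_ny_n^2$. Hence the left side of (1) defines an exponentially stable $C_0$-semigroup $S(t)$ on $\mathcal H$. In particular, the impulse response $\varrho_n$ of $1/(s^2+g_ns+k_n)$ satisfies
$$|\varrho_n(t)|\le Ck_n^{-1/2}e^{-\omega_0t}\tag{4}$$
with $C,\omega_0>0$ independent of $n$.

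**Definition 2.2.** The input operator is *admissible* if there are $C,\omega>0$ such that, for every continuous $w$, the solution of $\ddot y_n+g_n\dot y_n+k_ny_n=B_nw$ starting from rest is continuous in $\mathcal H$ and satisfies $\|X(t)\|\le C[w]_{\omega,t}$.

Input operators with columns in $\ell^2$ are admissible. So are the torques in (2). Indeed, rescaling time gives $\mu_n|\varrho_n(t)|+|\dot\varrho_n(t)|\le Ce^{-c\mu_nt}$ for some $c>0$. With $\omega=c\mu_1/2$, the $n$-th component of the response therefore has norm at most $Cn^{-1}[w]_{\omega,t}$, which is square summable.

Successive approximations show that each equation (1) has a unique solution for locally integrable inputs. Applied to the Duhamel formula, they also give $X\in\mathcal C^0(\mathbb R_+;\mathcal H)$ when the input operator is admissible and $u,d_b,d_d$ are continuous.

### D. The damping curve

**Definition 2.3.** Let $x_n=(g_n,k_n)$. The *damping degree* $D$ is the least degree of a nonzero polynomial $F\in\mathbb R[g,k]$ that vanishes at all but finitely many $x_n$. We set $D=\infty$ if there is no such polynomial. If $D<\infty$, we fix such an $F$ of degree $D$ and call $\mathcal E=\{n:F(x_n)\ne0\}$ the set of *exceptional modes*.

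By minimality, $F=F_1\cdots F_{n_F}$ is a product of pairwise nonproportional irreducible polynomials, each vanishing at infinitely many $x_n$. Bézout's theorem then shows that $F$ is unique up to a scalar. Since the $k_n$ are distinct, no $F_i$ depends on $k$ alone.

## III. Truncated model, control strategy, and main results

### A. Finite-dimensional truncated model

Given $N$ modes, let $Y\in\mathbb R^N$ collect their displacements. Let $G=\operatorname{diag}(g_n)$ and $K=\operatorname{diag}(k_n)$, and let $B\in\mathbb R^{N\times m}$ have rows $B_n$. Then
$$\ddot Y+G\dot Y+KY=Bu+f,\qquad f=\beta_0Y+\gamma Y(t-h(t))+Bd_b+d_Y,\tag{5}$$
where $d_Y$ collects the corresponding components of $d_d$. We write $P(s)=s^2I+sG+K$.

### B. Control strategy and main results

The controller measures the first $N$ modal displacements:
$$\dot z=A_cz+B_cY,\qquad u=C_cz.\tag{6}$$
The closed loop is well posed for admissible input operators, because it is a finite-dimensional delay equation driving the remaining modes.

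For $D<\infty$ and any sequence of nonzero reals $(b_n)$, we use the input operator whose columns are
$$(b_n)_n,\ (g_nb_n)_n,\ \dots,\ (g_n^{D-1}b_n)_n,\quad\text{and the unit sequences indexed by }\mathcal E.\tag{7}$$
It is admissible, for example, if $b_n$ decays fast enough.

**Theorem 3.1.** *Let Assumption 2.1 hold with $D<\infty$, and let the input operator (7) be admissible. For every $\bar\gamma>0$ there is a controller (6) with the following property. For every $h_M>0$ there are $\kappa,C>0$ such that*
$$\|X(t)\|+\|z(t)\|\le Ce^{-\kappa t}\big(\|\Phi\|_\infty+\|z(0)\|\big)+C[d_d]_{\kappa,t}+C[d_b]_{\kappa,t},\qquad t\ge0,\tag{8}$$
*whenever $|\beta_0|+|\gamma|\le\bar\gamma$, for all continuous delays $h:\mathbb R_+\to[0,h_M]$, all initial conditions, and all continuous disturbances.*

For the converse, call a map from continuous delays to locally integrable controls *nonanticipating* if delays that agree on $[0,t]$ produce controls that agree on $[0,t]$. Once the initial condition is fixed, every well-posed causal controller defines such a map. The controller may be nonlinear, and it may measure both the state and the delay.

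**Theorem 3.2.** *Let Assumption 2.1 hold and let $m<D\le\infty$. Fix $\beta_0\in\mathbb R$ and $0<\Delta<T$. Set $h_M=T+\Delta$ and $d_b=0$, $d_d=0$. There is $\gamma_0>0$ such that, for every input operator with $m$ columns, there is a nonzero continuous linear functional $\ell$ of the initial condition for which*
$$\sup_{jT\le t\le(j+1)T}\|y(t)\|\ \ge\ \Big(\frac{|\gamma|}{\gamma_0}\Big)^{j+1}|\ell(\Phi)|,\qquad j=0,1,2,\dots,\tag{9}$$
*holds in each of the following senses.*

*(a) There is a $T$-periodic $\mathcal C^\infty$ delay with $|h-T|\le\Delta$ such that (9) holds for every $\gamma$, every $\Phi$, and every $u\in L^1_{\rm loc}(\mathbb R_+;\mathbb R^m)$.*

*(b) For every $\gamma$, every $\Phi$, and every nonanticipating control law, there is a $\mathcal C^\infty$ delay with $|h-T|+|\dot h|\le\Delta$ such that (9) holds.*

Admissibility is not needed here, since the growth occurs in finitely many modes. The threshold $\gamma_0$ does not depend on the input operator, so redesigning the actuators for each $\gamma$ does not help. The delay built for (a) has $\dot h\ge1$ on part of each period. Part (b) shows that slow variations suffice when the future of the delay is unknown.

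The two theorems immediately give the count.

**Corollary 3.3.** *Under Assumption 2.1, fix $\beta_0$ and $0<\Delta<T$. Let $m^*(\gamma)$ be the least number of columns of an admissible input operator with which (1) can be stabilized for all continuous delays satisfying $|h-T|\le\Delta$. If $D<\infty$, then*
$$D\le m^*(\gamma)\le D+|\mathcal E|\qquad\text{for all large }|\gamma|.$$
*In particular, $m^*(\gamma)=D$ for large $|\gamma|$ if there is no exceptional mode. If $D=\infty$, then $m^*(\gamma)\to\infty$ as $|\gamma|\to\infty$.*

Here "stabilized" may mean that one controller achieves (8). It may also mean only that, for each delay and each initial condition, some control keeps the undisturbed trajectory bounded. The corollary holds with either meaning.

For the beam, the choice of the two actuators matters.

**Theorem 3.4.** *Consider (2) with any $\alpha>0$ and initial conditions in $\mathcal C^0([-h_M,0];\mathcal H)$.*

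*(a) If $v=0$, the conclusions of Theorem 3.2 hold even when both torques $u_1,u_2$ are used.*

*(b) If $u_2=0$, then for every $\bar\gamma>0$ there is a controller (6) with output $(u_1,v)$ for which the conclusion of Theorem 3.1 holds, with $z(0)=0$ and with $X$ measured in $H^2(0,1)\times L^2(0,1)$.*

**Remark 3.5.** The obstruction comes from the variation of the delay. Suppose $(g_n)$ is nondecreasing, $h$ is constant, $m=1$, and all $B_n\ne0$. For $\operatorname{Re}s\ge0$ the numbers $g_ns+k_n$ are distinct, so $[\,P(s)-(\beta_0+\gamma e^{-sh})I,\ B\,]$ has full row rank. Every truncated model thus passes the classical stabilizability test [21], for every $\gamma$.

## IV. Control design for the finite-dimensional truncated model

In this section $Y$ consists of the first $N$ modes, with $N$ arbitrary. The bound
$$|\beta_0Y(t)+\gamma Y(t-h(t))|\le\bar\gamma\sup_{[t-h_M,t]}|Y|$$
holds in every norm on $\mathbb R^N$. It therefore suffices to make the gain from $f$ to $Y$ small in one well-chosen norm.

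### A. Preliminary lemmas

Let $|\cdot|_*$ be a norm on $\mathbb R^N$ given by an inner product, and use the same symbol for the induced matrix norm. For a stable strictly proper $H$ with impulse response $\check H$, set $\|H\|_*=\int_0^\infty|\check H(t)|_*\,dt$.

Call a subspace $V\subset\mathbb R^N$ *attenuating* if for every $\epsilon>0$ there are such a norm and a stable proper rational $N\times N$ matrix $Q$, with columns in $V$ for real $s\ge0$, such that
$$\|P^{-1}(I+Q)\|_*<\epsilon.$$
The whole space is attenuating, with $Q=-I$.

For any fixed $j$, we may also require $Q=O(s^{-j})$ at infinity. Indeed, the impulse responses of $(1+\tau s)^{-j}$ form an approximate identity in $L^1$ as $\tau\downarrow0$, and $P^{-1}Q$ has an integrable impulse response. Hence $Q$ can be replaced by $(1+\tau s)^{-j}Q$ for small $\tau$.

**Lemma 4.1.** *Let $\lambda\ge0$ and $\phi\in V$ satisfy $(G-\lambda K)\phi\in V$ and $K\phi\notin V$. If $V\oplus\mathbb RK\phi$ is attenuating, then so is $V$.*

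**Proof.** Given $\epsilon$, choose a norm and $Q^+=O(s^{-2})$ for the larger space, so that $H^+=P^{-1}(I+Q^+)$ satisfies $\|H^+\|_*<\epsilon$. Write $Q^+=Q_0+K\phi\,q$, where $Q_0$ has columns in $V$ and $q$ is a row. Both are stable and $O(s^{-2})$. We have
$$P(s)\phi=(1+\lambda s)K\phi+\chi(s),\qquad\chi(s)=s^2\phi+s(G-\lambda K)\phi,$$
and $\chi$ has coefficients in $V$. Let $\Pi$ be the projection with kernel $\mathbb R\phi$ that is orthogonal for $|\cdot|_*$. Define
$$H=\Big(H^+-\frac{\phi\,q}{1+\lambda s}\Big)\Pi.$$
Then $PH=I+Q$, where
$$Q=\Pi-I+\Big(Q_0-\frac{\chi\,q}{1+\lambda s}\Big)\Pi$$
is stable and proper, with columns in $V$.

For $\delta>0$, let $E_\delta=\Pi+\delta(I-\Pi)$. Since $\Pi E_\delta^{-1}=\Pi$ and $\Pi\phi=0$,
$$E_\delta HE_\delta^{-1}=\Pi H^+\Pi+\delta(I-\Pi)H.$$
The right side has norm $\|\cdot\|_*$ less than $\epsilon$ for small $\delta$. Thus $H$ satisfies the required bound for the norm $\xi\mapsto|E_\delta\xi|_*$. $\square$

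The next lemma shows that such extensions, started from (7), cannot stop at a proper subspace. This is where the damping curve enters.

**Lemma 4.2.** *Let $D<\infty$, and let $V\subset\mathbb R^N$ contain the truncations of the columns (7). Suppose that, for every $\lambda\ge0$, the conditions $\phi\in V$ and $(G-\lambda K)\phi\in V$ imply $K\phi\in V$. Then $V=\mathbb R^N$.*

**Proof.** Let $W=V^\perp$. Since $G$ and $K$ are symmetric, the hypothesis reads
$$KW\subset W+(G-\lambda K)W,\qquad\lambda\ge0.\tag{10}$$
Take $\lambda=0$. As $G$ and $K$ commute, induction gives $G^iK^jW\subset W+GW+\dots+G^{i+j}W$. By (7), the vector $b=(b_n)_{n\le N}$ is orthogonal to $G^iW$ for $i<D$. Therefore
$$\sum_{n\le N}b_nw_n\,p(x_n)=0\qquad\text{for }w\in W,\ p\in\mathbb R[g,k],\ \deg p<D.\tag{11}$$
Also, $w_n=0$ for $w\in W$ and $n\in\mathcal E$.

For $x=(g,k)$ and $x'=(g',k')$, introduce the polynomials
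$$F^g(x,x')=\frac{F(g,k)-F(g',k)}{g-g'},\qquad F^k(x,x')=\frac{F(g',k)-F(g',k')}{k-k'}.$$
They have degree less than $D$, and $(g-g')F^g+(k-k')F^k=F(x)-F(x')$. For $j>N$ with $j\notin\mathcal E$, define a linear form on $\mathbb R^N$ by
$$\xi_j(w)=\sum_{n\le N}b_nw_n\frac{F^g(x_j,x_n)}{k_j-k_n}.$$
For $w\in W$, identity (11) gives
$$\begin{aligned}
k_j\xi_j(w)-\xi_j(Kw)&=\sum_nb_nw_nF^g(x_j,x_n)=0,\\
g_j\xi_j(w)-\xi_j(Gw)&=-\sum_nb_nw_nF^k(x_j,x_n)=0.
\end{aligned}$$

Fix an irreducible factor $F_i$. Choose a sequence $j\to\infty$ along which $F_i(x_j)=0$ and $g_j/k_j\to\lambda\in[0,g_+]$. By (10), there are linear maps $A_1,A_2:W\to W$ such that $Kw=A_1w+(G-\lambda K)A_2w$. Applying $\xi_j$, we obtain
$$\xi_j(w)=\frac1{k_j}\,\xi_j(A_1w)+\Big(\frac{g_j}{k_j}-\lambda\Big)\xi_j(A_2w),\qquad w\in W.$$
Both coefficients tend to zero. Taking norms of the restrictions to $W$ shows that $\xi_j|_W=0$ for all large $j$ in the sequence.

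Now fix $w\in W$. We have shown that the polynomial
$$F_w(g,k)=\sum_{n\le N}b_nw_nF^g\big((g,k),x_n\big)\prod_{l\le N,\ l\ne n}(k-k_l)$$
has infinitely many zeros in common with each $F_i$. Hence $F$ divides $F_w$. But the degree of $F_w$ in $g$ is less than that of $F$, so $F_w=0$. Setting $k=k_n$ for $n\notin\mathcal E$ gives $w_nF(\cdot,k_n)\equiv0$. Since $k-k_n$ does not divide $F$, we get $w_n=0$. Thus $W=\{0\}$. $\square$

### B. Application to the truncated model

Start from the range of $B$, with $B$ given by (7), and add a vector $K\phi$ as in Lemma 4.1 for as long as possible. By Lemma 4.2, the process ends at $\mathbb R^N$. Applying Lemma 4.1 backwards along this finite sequence shows that the range of $B$ is attenuating. It remains to realize $Q$ by feedback.

**Lemma 4.3.** *Let the range of $B$ be attenuating, and let $\epsilon>0$. There are a norm $|\cdot|_*$ and a controller (6) such that its interconnection with $\ddot Y+G\dot Y+KY=Bu+f$ is exponentially stable for $f=0$, and the transfer matrix $H$ from $f$ to $Y$ satisfies $\|H\|_*<\epsilon$. Moreover, $\dot u$ and $\ddot u$ are linear functions of $z$.*

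**Proof.** Choose a stable $U=O(s^{-5})$ with $\|P^{-1}(I+BU)\|_*<\epsilon$. We use the standard internal model construction. Take a realization
$$[\,UP,\ -UB\,]=C_c(sI-A_0)^{-1}[\,B_c,\ B_0\,]$$
with $A_0$ Hurwitz, and set $A_c=A_0+B_0C_c$. Laplace transforms in the closed loop give
$$\hat u=U\big(\hat f+(sI+G)Y(0)+\dot Y(0)\big)+C_c(sI-A_0)^{-1}z(0).$$
Hence $H=P^{-1}(I+BU)$. If $f=0$, then $u$ decays exponentially. So do $Y,\dot Y,z$, because $P^{-1}$ is stable and $A_0$ is Hurwitz. Finally, the realized matrix is $O(s^{-3})$, so $C_c[B_c,B_0]=C_cA_0[B_c,B_0]=0$. This gives $\dot u=C_cA_0z$ and $\ddot u=C_cA_0^2z$. $\square$

**Remark 4.4.** In Theorem 3.1, one may instead use a static feedback of $(Y,\dot Y)$, as in [14]. Static and dynamic stabilizing state feedbacks achieve the same infimum of the closed-loop $H^\infty$ norm [13]. Moreover, a stable strictly proper system of order $2N$ has an impulse response whose $L^1$ norm is at most $4N$ times its $H^\infty$ norm [6]. Applying both facts in the norm $|\cdot|_*$ gives a static feedback with $\|H\|_*<4N\epsilon$, which is enough for the proof below.

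## V. Exponential input-to-state stability of the closed-loop system

### A. A small-gain estimate and the residual modes

**Lemma 5.1.** *Let $\mathsf k\ge0$ be measurable and exponentially decaying, with $\int_0^\infty\mathsf k<1$. For each $h_M$ and all small $\kappa>0$, there is $C$ with the following property. If $\rho\ge0$ and $a$ are continuous and*
$$\rho(t)\le a(t)+\int_0^t\mathsf k(t-\tau)\sup_{[\tau-h_M,\tau]}\rho\ d\tau,\qquad t\ge0,$$
*then $\rho(t)\le Ce^{-\kappa t}\sup_{[-h_M,0]}\rho+C[a]_{\kappa,t}$.*

**Proof.** For small $\kappa$, we have $q=e^{\kappa h_M}\int_0^\infty e^{\kappa t}\mathsf k(t)\,dt<1$. The function $M(t)=\sup_{-h_M\le\tau\le t}e^{\kappa\tau}\rho(\tau)$ satisfies $M(t)\le\sup_{[-h_M,0]}\rho+e^{\kappa t}[a]_{\kappa,t}+qM(t)$. Absorbing the last term proves the claim. $\square$

By (4), we can choose $N$ such that
$$\bar\gamma\int_0^\infty\sup_{n>N}|\varrho_n(t)|\,dt<1.\tag{12}$$

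**Lemma 5.2.** *Assume (12) and $|\beta_0|+|\gamma|\le\bar\gamma$. Let the input operator be admissible and the inputs continuous. For each $h_M$ and all small $\kappa>0$, the part $X^r=(y^r,\dot y^r)$ of the solution formed by the modes $n>N$ satisfies*
$$\|X^r(t)\|\le C\big(e^{-\kappa t}\|\Phi\|_\infty+[u+d_b]_{\kappa,t}+[d_d]_{\kappa,t}\big).$$

**Proof.** In the Duhamel formula for $X^r$, the contributions of $\Phi(0)$, $u+d_b$ and $d_d$ obey this bound, by the stability of $S(t)$ and admissibility. The remaining contribution to $y^r$ is the convolution of $\operatorname{diag}(\varrho_n)_{n>N}$ with $\beta_0y^r+\gamma y^r(\cdot-h(\cdot))$. Lemma 5.1, with $\rho=\|y^r\|_{\ell^2}$ and $\mathsf k=\bar\gamma\sup_{n>N}|\varrho_n|$, gives the claimed bound for $\|y^r\|_{\ell^2}$. Substituting it into the Duhamel formula gives the bound for $\|X^r\|$. $\square$

### B. Proof of the stabilization results

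**Proof of Theorem 3.1.** Choose $N$ as in (12) and the controller of Lemma 4.3 with $\epsilon=1/\bar\gamma$. Neither depends on $h_M$. By (5), $Y$ equals $\check H*f$ plus an exponentially decaying free response. Lemma 5.1, with $\rho=|Y|_*$ and $\mathsf k=\bar\gamma|\check H|_*$, bounds $\|Y(t)\|$ by the right side of (8). The same bound follows for $f$, and then for $\dot Y$, $z$ and $u$ by the exponential stability in Lemma 4.3. Lemma 5.2 handles the other modes. $\square$

**Proof of Theorem 3.4(b).** The points $x_n$ all lie on the parabola $g^2=4\alpha^2k$, so $D=2$ and $\mathcal E=\emptyset$. Take $b_n=a_n$ in (7), and let $(w_1,w_2)$ be the output of the controller above. Its construction and the estimate of $(Y,\dot Y,z)$ did not use admissibility. Set
$$v=2\alpha w_2,\qquad u_1=2\alpha\dot v-w_1.$$
The control part of (3) then equals $a_nw_1+g_na_nw_2$, as required. The torque disturbances are included in $f$. By Lemma 4.3, $u_1,v,\dot v,\ddot v$ are linear functions of $z$, so they are bounded by the right side of (8).

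Since $z(0)=0$, extending $v$ by zero to negative times gives a $\mathcal C^2$ function. The function $1-x$ has modal coefficients $a_n/\mu_n$. Hence $\tilde y=y-(1-x)v$ solves (2) with zero boundary displacement, the same torques, and the additional distributed force
$$(1-x)\big(\beta_0v(t)+\gamma v(t-h(t))-\ddot v(t)\big).$$
The torques are admissible, so Lemma 5.2 bounds the residual modes of $\tilde y$. Its first $N$ modes are already bounded. Adding back $(1-x)(v,\dot v)$ gives the estimate in $H^2\times L^2$. $\square$

## VI. Loss of stabilizability with fewer than $D$ actuators

We first find test functions that do not see the control and that the adjoint operator maps into the span of their own values. We then build a delay that reproduces this mapping in each period.

### A. Preliminary lemmas

Write $L(s)=K-sG$. For a polynomial $\phi(s)=\sum_j\phi_js^j$ with coefficients in $\mathbb R^N$, set $\|\phi\|^2=\sum_j\|\phi_j\|^2$. Given an integer $r$, let $\mathcal P_B$ be the space of such polynomials of degree at most $r$ with $B^\top\phi=0$. The key estimate, proved in Appendix A, is uniform over all actuators and all Euclidean norms.

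**Lemma 6.1.** *Let $m<D$. There are a set of $N$ modes, an integer $r$, and a constant $C_*$ such that, for every $B\in\mathbb R^{N\times m}$ and every invertible $A\in\mathbb R^{N\times N}$, some $\phi\in\mathcal P_B$ satisfies $\|AL\phi\|<C_*\|A\phi\|$.*

We work with these modes from now on. Let $\pi_p(s)=(1,s,\dots,s^{p-1})^\top$.

**Lemma 6.2.** *Let $p=(r+2)(N^2+1)$. For every $B\in\mathbb R^{N\times m}$ there are a nonzero $R\in\mathbb R^{N\times p}$ and $\Lambda\in\mathbb R^{p\times(p+1)}$ with $\|\Lambda\|\le C_*$ such that*
$$B^\top R=0,\qquad L(s)R\,\pi_p(s)=R\Lambda\,\pi_{p+1}(s).\tag{13}$$

**Proof.** Set $\Sigma(\phi)=\sum_j\phi_j\phi_j^\top$. Let $\mathcal K$ be the convex hull of the matrices $C_*^2\Sigma(\phi)-\Sigma(L\phi)$ with $\phi\in\mathcal P_B$ and $\|\phi\|=1$. It is compact.

Suppose that $\mathcal K$ contains no positive semidefinite matrix. Strict separation gives $\Omega\succeq0$ with $\operatorname{tr}(\Omega Z)<0$ for all $Z\in\mathcal K$. By compactness, we may add a small multiple of $I$ and assume $\Omega\succ0$. Then $A=\Omega^{1/2}$ contradicts Lemma 6.1.

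By Carathéodory's theorem, there are thus $\phi^{0},\dots,\phi^{N^2}\in\mathcal P_B$, not all zero, with $\sum_i\Sigma(L\phi^{i})\preceq C_*^2\sum_i\Sigma(\phi^{i})$. Put $\phi=\sum_is^{(r+2)i}\phi^{i}$, and write $\phi=R\pi_p$ and $L\phi=R'\pi_{p+1}$. Different values of $i$ contribute disjoint sets of powers of $s$, both to $\phi$ and to $L\phi$. Hence $R'R'^\top\preceq C_*^2RR^\top$.

As in Douglas' lemma [4], the map $R^\top\xi\mapsto R'^\top\xi$ is well defined and has norm at most $C_*$. Extend it by zero on the orthogonal complement of its domain and call it $\Lambda^\top$. Then $R'=R\Lambda$. $\square$

The next lemma, proved in Appendix B, supplies the changes of time.

**Lemma 6.3.** *Let $\Gamma\in\mathcal C_c^\infty((0,\delta);\mathbb R^p)$ be such that the values of $\dot\Gamma$ span $\mathbb R^p$. Set $f_0(t)=\Gamma(t)-\Gamma(t-\delta)$. There are $c_0>0$ and an integer $q\ge1$ such that the following hold for every $\tilde f\in\mathcal C_c^\infty((0,2\delta);\mathbb R^p)$ with $\|\tilde f\|_{\mathcal C^1}\le c_0$.*

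*(a) There is $\vartheta\in\mathcal C_c^\infty(0,2\delta)$, with values in $[0,2\delta]$, such that for all continuous scalar $Z$,*
$$\int\dot f_0(t)Z(\vartheta(t))\,dt=\int\dot{\tilde f}(t)Z(t)\,dt.$$

*(b) There are smooth increasing diffeomorphisms $\vartheta_1,\dots,\vartheta_{2q}$ of $\mathbb R$, with $|\vartheta_i(t)-t|\le3\delta$ and $|\dot\vartheta_i-1|\le\delta$, such that for all continuous scalar $Z$,*
$$\sum_{i=1}^{2q}(-1)^i\int\dot f_0(t)Z(\vartheta_i(t))\,dt=\int\dot{\tilde f}(t)Z(t)\,dt.$$

### B. Proof of the lower bound

**Proof of Theorem 3.2.** Fix $\chi\in\mathcal C_c^\infty(-T/2,T/2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-T/4,T/4]$. Choose $0<\delta\le T/10$ with $\delta(4+3\|\dot\chi\|_\infty)\le\Delta$, and a nonzero $\eta_0\in\mathcal C_c^\infty(0,\delta)$. With $\partial=d/dt$, set
$$\Gamma=\pi_p(\partial)\eta_0,\qquad\eta=\eta_0-\eta_0(\cdot-\delta),\qquad f_0=\pi_p(\partial)\eta.$$
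The values of $\dot\Gamma$ span $\mathbb R^p$. Otherwise $\eta_0$ would be a nonzero compactly supported solution of a homogeneous linear ODE with constant coefficients. So Lemma 6.3 applies.

Given $B$, take $R,\Lambda$ from Lemma 6.2 and define
$$f_1=\ddot f_0-\beta_0f_0+\Lambda\,\pi_{p+1}(\partial)\eta,\qquad\varphi=R\dot f_0,\qquad\psi=R\dot f_1.$$
By (13),
$$B^\top\varphi=0,\qquad\psi=\ddot\varphi-G\dot\varphi+(K-\beta_0I)\varphi.$$
Since $R\ne0$, the compactly supported function $\varphi$ is nonzero. By ODE uniqueness, so is $\psi$. Since $\|\Lambda\|\le C_*$, there is $c>0$ independent of $B$ such that $\|cf_1\|_{\mathcal C^1}\le c_0$. We use Lemma 6.3 with $\tilde f=cf_1$. Set
$$J_j=\int_0^{2\delta}\psi(t)^\top Y(jT+t)\,dt\quad(j\ge-1),\qquad\ell(\Phi)=\frac{J_{-1}}{\|\psi\|_{L^1}},\qquad\gamma_0=\frac{2q}{c}.$$
Then $\ell$ is a nonzero continuous functional of the initial condition. To prove (9), it suffices to show that $|J_j|\ge(|\gamma|/\gamma_0)|J_{j-1}|$ for $j\ge0$. Testing (5) against $\varphi(\cdot-jT)$ eliminates the control and gives
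$$J_j=\gamma\int_0^{2\delta}\varphi(t)^\top Y\big(jT+t-h(jT+t)\big)\,dt.\tag{14}$$

(a) Let $\chi_0\in\mathcal C_c^\infty(-3\delta,3\delta)$ satisfy $0\le\chi_0\le1$ and $\chi_0=1$ on $[0,2\delta]$. Define
$$h(t)=T+t\chi_0(t)-\vartheta(t),\qquad|t|\le T/2,$$
and extend it periodically. This delay is smooth, and $|h-T|\le3\delta\le\Delta$. The argument of $Y$ in (14) is $(j-1)T+\vartheta(t)$. Lemma 6.3(a), applied to each component of $R^\top Y$, yields
$$J_j=c\gamma J_{j-1}$$
for every control. Thus $c\gamma$ is a Floquet multiplier that the actuators cannot move.

(b) We use delays of the form
$$h(jT+t)=T+\chi(t)\big(t-\vartheta_{i_j}(t)\big),\qquad|t|\le T/2,\quad j\ge0.$$
For any choice of the indices $i_j$, this delay is smooth and satisfies $|h-T|+|\dot h|\le\Delta$. By (14), $J_j=\gamma I_{j,i_j}$, where
$$I_{j,i}=\int_0^{2\delta}\varphi(t)^\top Y\big((j-1)T+\vartheta_i(t)\big)\,dt.$$
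These integrals involve only times in $[-h_M,\,jT-T/2]$. As the control law is nonanticipating, they are determined by $\Phi$ and $i_0,\dots,i_{j-1}$. Lemma 6.3(b) gives $\sum_i(-1)^iI_{j,i}=cJ_{j-1}$. We can therefore choose $i_j$ recursively so that $|I_{j,i_j}|\ge c|J_{j-1}|/(2q)$. $\square$

**Proof of Theorem 3.4(a).** The odd modes of the beam satisfy Assumption 2.1 and have damping degree $2$. By (3), they see the torques only through $u_1+u_2$. Apply Theorem 3.2 to these modes with $m=1$. $\square$

## VII. Examples

### A. Rayleigh and fractional damping

If $g_n=c_0+c_1k_n$ with $c_0,c_1\ge0$ not both zero, then $D=1$ and $\mathcal E=\emptyset$. Any single admissible actuator with nonzero modal coefficients therefore suffices. This covers strings with fixed ends and hinged beams, with viscous or Kelvin-Voigt damping.

Next, let $g_n=2\alpha k_n^\theta$ with $\alpha>0$ and $0\le\theta\le1$, as in [2], [3]. Suppose that a nonzero polynomial $F$ vanishes at infinitely many $x_n$. The function $F(2\alpha k^\theta,k)$ is a finite combination of real powers of $k$ with arbitrarily large zeros, so it vanishes identically. Hence two distinct monomials $g^ik^j$ and $g^{i'}k^{j'}$ of $F$ satisfy $i\theta+j=i'\theta+j'$.

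This is impossible for irrational $\theta$, so $D=\infty$ in that case. If $\theta=p/q$ in lowest terms, it forces $|i-i'|\ge q$, so $D\ge q$. The polynomial $g^q-(2\alpha)^qk^p$ shows that $D=q$ and $\mathcal E=\emptyset$. With Corollary 3.3, this proves the table in the Introduction.

### B. The torque-controlled beam

For the beam, the identity (13) can be seen directly on the modes $1,3,5$. Both torque columns are multiples of $b=(1,3,5)^\top$, and $b,Gb,Kb$ are linearly independent. The cross product
$$\phi(s)=b\times(K-sG)b$$
has two coefficients, which span $b^\perp$. Also $b^\top L\phi=(Lb)^\top\phi=0$. The coefficients of $L\phi$ are thus combinations of those of $\phi$, which is (13) with $p=2$. So three modes already exhibit the obstruction.

The restriction to large $|\gamma|$ cannot be dropped. For $\alpha\ge1$, the response $\varrho_n$ is the convolution of two decaying exponentials with rates proportional to $\mu_n$. It is nonnegative, decreases with $n$, and has integral $1/k_n$. Condition (12) thus becomes $\bar\gamma<(N+1)^4\pi^4$.

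Take $N=2$ and a single torque, with column $b$. For $\lambda=(g_2-g_1)/(k_2-k_1)>0$, the matrix $G-\lambda K$ is scalar, so Lemma 4.1 shows that $\mathbb Rb$ is attenuating. The proof of Theorem 3.1 then shows that one torque handles all bounded continuous delays whenever
$$|\beta_0|+|\gamma|<81\pi^4.$$
This includes the example $\alpha=1.5$, $\beta_0=\gamma=50$ of [14], where the certified delay bound with one torque was $0.038$.

## VIII. Conclusion

Under Assumption 2.1, and in the absence of exceptional modes, the number of actuators needed against a strong time-varying state-delay equals the degree of the damping curve. With that many actuators, suitably chosen, one finite-dimensional controller gives exponential ISS for all bounded continuous delays. With fewer, even advance knowledge of the delay does not restore stabilizability. For the structurally damped hinged beam with a large delayed coefficient, a restriction on the delay is therefore unavoidable under torque control. It disappears when the displacement is actuated at the same end as a torque.

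The threshold $\gamma_0$ comes from a compactness argument, and neither it nor the controller gain has been estimated. When exceptional modes are present, the count has only been placed between $D$ and $D+|\mathcal E|$.

## Appendix A. Proof of Lemma 6.1

If the lemma fails, we extract a subspace that is nearly invariant under $G$ and $K$ and is spread over most of the modes. Such a subspace yields a polynomial relation that is incompatible with $m<D$.

*Step 1: choice of the modes.* Set $n_F=1$ if $D=\infty$. Choose $r$ so large that, with $a=r+m+1$,
$$\frac{r-m^2}{a}\ge1-\frac1{2n_F}.\tag{15}$$

If $D<\infty$, let $M=aD+1$. For each factor $F_i$, choose $2M$ modes at which it vanishes, with all the chosen modes distinct.

If $D=\infty$, let $M$ be the dimension of the space of polynomials in $(g,k)$ of degree at most $a$. Choose $2M$ modes such that evaluations at any $M$ or fewer of them are linearly independent on this space. This can be done inductively. For each set of fewer than $M$ points already chosen, take a nonzero polynomial of degree at most $a$ vanishing on it. Then choose a new $x_n$ at which the product of these polynomials is nonzero, which is possible because $D=\infty$.

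In both cases we have $N=2n_FM>a$ modes, which we relabel $1,\dots,N$.

*Step 2: normalization.* Suppose that no $C_*$ works. For each integer $\nu\ge1$ there are then $B$ and an invertible $A$, depending on $\nu$, such that
$$\|AL\phi\|\ge\nu\|A\phi\|\qquad\text{for all }\phi\in\mathcal P_B.\tag{16}$$
A positive diagonal matrix $E$ commutes with $L$, so replacing $(A,B)$ by $(AE,EB)$ preserves (16).

Let $\wedge^aA$ denote the $a$-th exterior power. Its norm is the product of the $a$ largest singular values of $A$. Since $1\le a<N$, the norm $\|\wedge^aE\|$ tends to infinity as $E$ leaves every compact subset of the positive diagonal matrices of determinant one. The same holds for $\|\wedge^a(AE)\|$, which therefore attains its minimum on this set. Using a minimizer, we may assume that
$$\|\wedge^a(AE)\|\ge(\det E)^{a/N}\|\wedge^aA\|\qquad\text{for every positive diagonal }E.\tag{17}$$
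Replacing $A$ by $(A^\top A)^{1/2}$ preserves (16) and (17). So we may take $A$ symmetric, with eigenvalues $\sigma_1\ge\dots\ge\sigma_N>0$ and orthonormal eigenvectors $v_1,\dots,v_N$. Along a subsequence, $v_i\to\bar v_i$. Let $V=\operatorname{span}(\bar v_1,\dots,\bar v_r)$.

*Step 3: $V$ is nearly invariant.* Let $\mathcal Z_\nu$ consist of those $\phi\in\mathcal P_B$ for which all coefficients of $L\phi$ are orthogonal to $v_1,\dots,v_r$. Its codimension among the $\mathbb R^N$-valued polynomials of degree at most $r$ is at most
$$(r+1)m+(r+2)r=(r+1)a-1.$$
With $C_0=\|K\|+\|G\|$, inequality (16) gives
$$\|A\phi\|\le C_0\sigma_{r+1}\|\phi\|/\nu,\qquad\phi\in\mathcal Z_\nu.\tag{18}$$
By the codimension bound, $\mathcal Z_\nu$ contains a nonzero polynomial with coefficients in $\operatorname{span}(v_1,\dots,v_a)$. Hence
$$\sigma_a/\sigma_{r+1}\le C_0/\nu.\tag{19}$$
Inequality (18) also shows that the component of $\phi\in\mathcal Z_\nu$ along $v_1,\dots,v_r$ has norm at most $C_0\|\phi\|/\nu$.

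Along a further subsequence, the spaces $\mathcal Z_\nu$ have constant dimension and converge to a space $\mathcal Z$ of codimension less than $(r+1)a$. For $\phi\in\mathcal Z$, the coefficients of both $\phi$ and $L\phi$ are orthogonal to $V$. Thus $\phi(s)\perp V+L(s)V$ for every real $s$.

If $\dim(V+L(s)V)\ge a$ for one $s$, the same holds for $r+1$ distinct values of $s$. Interpolation at these values would give $\operatorname{codim}\mathcal Z\ge(r+1)a$, which is false. Consequently
$$\dim(V+L(s)V)\le r+m\quad(s\in\mathbb R),\qquad\dim(V+GV)\le r+m.\tag{20}$$
The second bound follows from the first because $-L(s)/s\to G$ as $s\to\infty$.

*Step 4: $V$ is spread over the modes.* For $\mathcal I\subset\{1,\dots,N\}$, let $\mathbb R^{\mathcal I}$ be the vectors supported in $\mathcal I$, and let $e=\dim(V\cap\mathbb R^{\mathcal I})$. We claim that
$$e\le a|\mathcal I|/N.\tag{21}$$
Along a subsequence, $\wedge^aA/\|\wedge^aA\|$ converges to an operator $\bar A$ of norm one. The eigenvectors of $\wedge^aA$ are the wedge products of $a$ of the $v_i$. If such a product omits one of $v_1,\dots,v_r$, its normalized eigenvalue is at most $\sigma_{a+1}/\sigma_r$, which tends to zero by (19). So every element of the range of $\bar A$ has $\bar v_1\wedge\dots\wedge\bar v_r$ as a factor.

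Choose a basis of $V$ that begins with $e$ vectors of $\mathbb R^{\mathcal I}$. It follows that the range of $\bar A$ involves only coordinate $a$-vectors having at least $e$ indices in $\mathcal I$. Let $E$ be diagonal, with entries $1/2$ on $\mathcal I$ and $1$ elsewhere. Then $\|(\wedge^aE)\bar A\|\le2^{-e}$. On the other hand, transposing in (17) and passing to the limit gives $\|(\wedge^aE)\bar A\|\ge2^{-a|\mathcal I|/N}$. This proves (21).

*Step 5: a polynomial relation.* Let $V_j=\{v:v,Gv,\dots,G^jv\in V\}$. The space $V_{j+1}$ is the kernel of the map $V_j\to(V+GV)/V$ induced by $G^{j+1}$. By (20), $\dim V_m\ge r-m^2$.

Choose $v\in V_m$ whose support $\mathcal I$ is as large as possible. Then $V_m\subset V\cap\mathbb R^{\mathcal I}$, so (21) and (15) give $|\mathcal I|\ge N-M$.

Fix $s_0\in\mathbb R$. If $D<\infty$, choose it so that the homogeneous part of degree $D$ of $F$ is nonzero at $(1,s_0)$. Write $L_0=L(s_0)$. By (20), $V+L_0V=V+V'$ for some $V'$ of dimension at most $m$. Hence
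$$V+L_0V+\dots+L_0^rV\subset V+V'+\dots+L_0^{r-1}V',$$
and this space has dimension at most $r(m+1)$. It contains the $(r+1)(m+1)$ vectors $L_0^iG^jv$ with $0\le i\le r$ and $0\le j\le m$, which are therefore linearly dependent. We obtain a nonzero polynomial
$$F_*(g,k)=\sum_{i=0}^r\sum_{j=0}^mc_{ij}(k-s_0g)^ig^j$$
of degree less than $a$ that vanishes at $x_n$ for every $n\in\mathcal I$.

If $D=\infty$, then $|\mathcal I|\ge M$, contrary to the choice of the modes. If $D<\infty$, then $F_*$ has at least $M>aD$ zeros in common with each $F_i$, so $F$ divides $F_*$. In the coordinates $(g,\,k-s_0g)$, the degree of $F$ in the first variable is $D$, while that of $F_*$ is at most $m<D$. This contradiction completes the proof. $\square$

## Appendix B. Proof of Lemma 6.3

Choose $t_1<\dots<t_p$ in $(0,\delta)$ such that the vectors $\dot\Gamma(t_i)=\dot f_0(t_i)$ form a basis of $\mathbb R^p$.

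(a) The map $\Xi(r_1,\dots,r_p)=\sum_i\Gamma(r_i)$ is a diffeomorphism from a neighborhood of $(t_1,\dots,t_p)$ onto an open set. Fix $\epsilon>0$ so small that the path $r^0(\sigma)=(t_i+\epsilon\sigma)_i$, $0\le\sigma\le1$, stays in this neighborhood, and that the intervals $[t_i,t_i+\epsilon]$ are disjoint and contained in $(0,\delta)$. Fix $\Theta\in\mathcal C_c^\infty(0,1)$ with values in $[0,2\delta]$ and $\Theta(1/2)=2\delta$.

Let $\zeta=\tilde f\circ\Theta$ on $[0,1/2]$ and $\zeta=0$ on $[1/2,1]$. Since $\tilde f$ vanishes near $0$ and near $2\delta$, we have $\zeta\in\mathcal C_c^\infty((0,1);\mathbb R^p)$ and $\|\zeta\|_{\mathcal C^1}\le Cc_0$. For small $c_0$, the path
$$r=\Xi^{-1}\big(\Xi(r^0)+\zeta\big)$$
is well defined and so close to $r^0$ in $\mathcal C^1$ that every $r_i'$ is positive. It equals $r^0$ near the endpoints. Each $r_i$ is thus a diffeomorphism of $[0,1]$ onto $[t_i,t_i+\epsilon]$. Define
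$$\vartheta(r_i(\sigma))=\vartheta(\delta+r_i^0(\sigma))=\Theta(\sigma),$$
and set $\vartheta=0$ elsewhere. This function is smooth.

Both sides of the claimed identity vanish for constant $Z$, so we may assume $Z(0)=0$. Changing variables on each interval gives
$$\int\dot f_0\,Z\circ\vartheta=\int_0^1\big(\Xi(r)-\Xi(r^0)\big)'\,Z\circ\Theta=\int_0^{1/2}(\tilde f\circ\Theta)'\,Z\circ\Theta=\int_0^{2\delta}\dot{\tilde f}\,Z.$$

(b) For each $\tau_0\in[0,2\delta]$, the vectors $\dot f_0(\tau+t_i-\tau_0)$ form a basis when $\tau$ is near $\tau_0$. By compactness, there are shifts $s_1,\dots,s_q\in[-2\delta,2\delta]$ such that the vectors $w_i(\tau)=\dot f_0(\tau+s_i)$ span $\mathbb R^p$ for every $\tau\in[0,2\delta]$. Consider
$$\Psi(\tau,\xi)=\sum_{i=1}^q\Big(f_0\big(\tau+s_i+w_i(\tau)^\top\xi\big)-f_0(\tau+s_i)\Big),\qquad\xi\in\mathbb R^p.$$
We have $\Psi(\tau,0)=0$, and $\partial_\xi\Psi(\tau,0)=\sum_iw_iw_i^\top$ is invertible on $[0,2\delta]$. For small $c_0$, the implicit function theorem gives a smooth $\xi(\tau)$ with $\Psi(\tau,\xi(\tau))=\tilde f(\tau)$. It vanishes wherever $\tilde f$ does, and $\|\xi\|_{\mathcal C^1}\le Cc_0$. Extend it by zero to $\mathbb R$, and set
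$$r_{2i-1}(\tau)=\tau+s_i,\qquad r_{2i}(\tau)=\tau+s_i+w_i(\tau)^\top\xi(\tau).$$
For small $c_0$, these are increasing diffeomorphisms of $\mathbb R$, and their inverses $\vartheta_i$ satisfy the stated bounds. Finally, $\sum_i(-1)^if_0\circ r_i=\tilde f$ and $\int\dot f_0\,Z\circ\vartheta_i=\int(f_0\circ r_i)'Z$. Summing gives the identity. $\square$

## References

[1] K. Ammari, S. Nicaise, and C. Pignotti, "Feedback boundary stabilization of wave equations with interior delay," *Systems Control Lett.*, vol. 59, 2010.

[2] G. Chen and D. L. Russell, "A mathematical model for linear elastic systems with structural damping," *Quart. Appl. Math.*, vol. 39, 1982.

[3] S. Chen and R. Triggiani, "Proof of extensions of two conjectures on structural damping for elastic systems," *Pacific J. Math.*, vol. 136, 1989.

[4] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

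[5] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

[6] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[7] T. Hashimoto and M. Krstic, "Stabilization of reaction diffusion equations with state delay using boundary control input," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[8] T. Hashimoto and T. Amemiya, "Output feedback stabilization of linear time-varying uncertain delay systems," *Math. Probl. Eng.*, art. 457468, 2009.

[9] M. Ikeda and T. Ashida, "Stabilization of linear systems with time-varying delay," *IEEE Trans. Automat. Control*, vol. 24, 1979.

[10] W. Kang and E. Fridman, "Boundary control of delayed ODE-heat cascade under actuator saturation," *Automatica*, vol. 83, 2017.

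[11] I. Karafyllis and M. Krstic, *Input-to-State Stability for PDEs*. Springer, 2019.

[12] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Math., vol. 732. Springer, 1979.

[13] P. P. Khargonekar, I. R. Petersen, and M. A. Rotea, "$H_\infty$-optimal control with state-feedback," *IEEE Trans. Automat. Control*, vol. 33, 1988.

[14] H. Lhachemi and R. Shorten, "Boundary input-to-state stabilization of a damped Euler-Bernoulli beam in the presence of a state-delay," arXiv:1912.01117, 2019.

[15] H. Lhachemi and R. Shorten, "Boundary feedback stabilization of a reaction-diffusion equation with Robin boundary conditions and state-delay," *Automatica*, vol. 116, 2020.

[16] Z. Liu, Y. Long, A. Clark, P. Lee, L. Bushnell, D. Kirschen, and R. Poovendran, "Minimal input selection for robust control," arXiv:1712.01232, 2017.

[17] M. S. Livšic, N. Kravitsky, A. S. Markus, and V. Vinnikov, *Theory of Commuting Nonselfadjoint Operators*. Kluwer, 1995.

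[18] Y. Ma, L. Wang, and H. Yu, "Rapid stabilizability of infinite-dimensional control systems with time delays," arXiv:2601.22819, 2026.

[19] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, vol. 3, 1993.

[20] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[21] L. Pandolfi, "On feedback stabilization of functional differential equations," *Boll. Un. Mat. Ital.*, vol. 11, 1975.

[22] B. B. J. Siriki and A. Coulibaly, "Boundary stabilization of an Euler-Bernoulli beam with axial force and internal delay," arXiv:2605.24315, 2026.

[23] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Automat. Control*, vol. 35, 1990.

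[24] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Automat. Control*, vol. 26, 1981.
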